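# Causal Graph Learning from History: A Threshold Between Three and Four Edge Changes per Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-D²AG learns a sequence of causal DAGs that change by a few edges from one domain to the next. Its identifiability theorem determines each DAG only up to an interventional Markov equivalence class. We determine how far the history of these classes can improve that guarantee. We assume that the learner sees the exact class of every domain and that no edge is reversed between consecutive domains.

If each domain inserts at most three edges and deletes at most three, an online polynomial-time algorithm finds every edge direction that the history determines. For graphs with at most m edges, it stores the current essential graph and O(m²) further bits, which is optimal.

With four changes per domain, the DAGs compatible with the history can form any nonempty set of orderings of d−4 of the d variables. Identification becomes coNP-complete. There are histories that determine the final DAG completely, yet a learner with o((d−4)!) bits of memory orients only a 1/2+o(1) fraction of its edges correctly in expectation. A memory of d!+O(d²) bits always suffices. If reversals are allowed, one change per domain already requires exponential memory.

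## 1 Introduction

Non-stationary time series are often divided into domains, each with its own causal directed acyclic graph (DAG). Gao et al. [1] learn these graphs online, summarizing the past in shared parameters and a sliding window. Their benchmarks obtain each graph from the previous one by adding or removing one or two edges. Their identifiability result [1, Theorem A.1], however, treats one domain at a time and recovers only its Markov equivalence class.

History can identify more. Suppose one domain shows the path a–b–c–e without a v-structure, and the edge bc then disappears. If a much later domain reveals a→b, then c→e follows, provided that edges keep their direction while they exist. Carrying forward known directions would miss this conclusion, because the first domain orients nothing. The learner has to remember a relation between two unknown directions.

We ask how complicated these relations can become. Constraints on v-structures involve two edges, whereas acyclicity involves three or more. One might therefore expect hardness as soon as triangles appear. Instead, the answer depends on how many edges change at once.

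The major **contributions** are as follows. The first two assume that edges are not reversed between consecutive domains.

- With at most three insertions and three deletions per domain, the history is summarized exactly by a 2-CNF formula on the current edges, together with acyclicity of the current graph. This gives complete identification in polynomial time, for arbitrary DAGs and known intervention targets.
- With four changes, history can impose an arbitrary constraint on the order of d−4 variables. We obtain coNP-completeness and a memory lower bound that is tight up to a polynomial factor.
- With reversals, exponential memory is needed at one change per domain, even for disjoint unions of short paths.

## 2 Background and Related Work

We call a directed edge an *arc*. A *v-structure* is a pair of arcs a→c←b with a and b nonadjacent.

Let 𝓘 be a family of intervention targets containing the empty set. Two DAGs are **𝓘-Markov equivalent** exactly when they have the same skeleton, the same v-structures, and the same direction on every edge with exactly one endpoint in some target [2; 3, Theorem 10]. The **essential graph** of a class directs the edges on which all members agree. We use three known facts.

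- An essential graph has no partially directed cycle [3, Proposition 15].
- Given a skeleton, its v-structures and a set of required arcs, one can decide in polynomial time whether a DAG fits them, and construct one if so [4].
- Satisfiability of a 2-CNF formula is decidable in polynomial time [5]. By resolution, the projection of its solution set onto a subset of the variables is described by the implied clauses of length at most two on that subset.

Priors favoring few edge changes are used for non-stationary dynamic Bayesian networks [6], and incremental DAG learning remains active [1, 7]. Other multi-domain methods use changing mechanisms on a fixed graph [8], or a causal order common to all domains [9, 10]. Meek [4] solves identification in one domain when the background knowledge consists of individual arcs. A recent preprint reports hardness of identification with background knowledge and latent variables [11]. We have no latent variables, and our constraints come from the earlier domains themselves. We know of no earlier complete algorithm or memory bound for this problem.

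Our positive result resembles the 2-SAT formulation of level planarity, where transitivity constraints are also redundant [12, 13]. Its proof uses the classical covering relation of tournaments [14]. Our memory bounds use the standard reduction from the index problem [15].

## 3 Online Identification from History

### 3.1 Problem Formulation

Let G₁,…,G_T be DAGs on d variables, each with at most m edges. Domain t has its own known family of targets, and C_t denotes the resulting equivalence class of G_t.

**Assumptions 1.**

1. In domain t, the learner receives the essential graph of C_t.
2. An edge present in two consecutive domains has the same direction in both.
3. Each transition inserts at most k edges and deletes at most k edges.

The first graph is arbitrary. A deleted edge may later return in either direction, so no common causal order is assumed.

An *explanation* of the first t domains is a sequence H₁∈C₁,…,H_t∈C_t satisfying condition 2. Let S_t be the set of final graphs of explanations. An arc is **identified** at time t if it belongs to every member of S_t.

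A learner has *s bits of memory* if it is in one of at most 2^s states between domains. It may be randomized, know t, and use unlimited computation. It outputs a DAG in each domain.

**Remark 3.1.** Condition 1 grants the learner the population-level conclusion of [1, Theorem A.1]. Lagged edges can be included by treating the present time slice as one more target, which makes their directions known.

### 3.2 A Formula with Two Literals per Clause

Between domains t−1 and t, insert an observational domain whose graph is G_{t−1}∩G_t. A nonadjacent pair of this graph is nonadjacent in G_{t−1} or in G_t, so its v-structures can be read from C_{t−1} and C_t. Its class is therefore known, and it contains H_{t−1}∩H_t for every explanation. The insertion does not change the sets S_t.

From now on, consecutive skeletons are nested and differ in at most k edges. We call their domains the *smaller* and the *larger*.

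Introduce one Boolean variable for the direction of an edge during each maximal interval in which it exists. Literals are thus arcs. The formula Φ has three kinds of clauses.

- **(C1)** For each domain t, every clause of at most two literals that holds throughout C_t.
- **(C2)** Let v₀,…,v_ℓ, with ℓ∈{2,3}, be an induced path without v-structures in the smaller of two consecutive domains. If v₀v_ℓ is an edge of the larger, include (v₀→v₁) ⇒ (v₀→v_ℓ).
- **(C3)** Let u→v belong to a v-structure of the smaller domain. For every common neighbor w of u and v in the larger, include ¬(v→w ∧ w→u).

Every explanation satisfies Φ. For (C2), the first arc forces the whole path to point forward, and acyclicity in the larger domain gives the conclusion. Clause (C3) also follows from acyclicity.

Let Φ_t be the projection onto the edges of domain t of the clauses for the first t domains.

### 3.3 The Online Algorithm

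**Algorithm 1** Identification from history

For each domain t:

1. Add the new clauses (C1)–(C3) to Φ_{t−1}.
2. Keep all implied clauses of length at most two on the current edges. They form Φ_t.
3. For each direction u→v of each current edge, test the satisfiability of

   Φ_t ∧ (u→v) ∧ ⋀_w ¬(v→w ∧ w→u), (1)

   where w ranges over the common neighbors of u and v. If (1) is unsatisfiable, declare v→u identified.
4. Output a member of C_t containing all declared arcs.

## 4 Theoretical Results

All proofs are in Appendix A.

**Identifiability.** A solution of Φ may contain directed cycles in past domains. For k≤3, all such cycles can be repaired simultaneously.

**Theorem 4.1. Three Changes.** *Under Assumptions 1 with k≤3, the set S_t consists exactly of the acyclic solutions of Φ_t. Algorithm 1 declares exactly the identified arcs. It takes time polynomial in d per domain, and stores the current essential graph and O(m²) further bits.*

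For k=4, there is no such restriction on S_t.

**Theorem 4.2. Four Changes.** *Let q≥3. Let K be a disjoint union of cliques, each of size at most q, on at most d−4 vertices. For every nonempty set F of acyclic orientations of K, there is a sequence of observational domains satisfying Assumptions 1 with k=4 and in-degree at most q, such that S_T=F.*

**Complexity.** This construction determines the cost of using the whole history.

**Theorem 4.3. Memory and Time.** *Consider Assumptions 1 with k=4 and in-degree at most q, where 3≤q≤d−4. Put N=(q!)^⌊(d−4)/q⌋.*

*(a) There is a distribution over sequences in which every arc of G_T is identified, but every learner with s bits of memory recovers an expected fraction of at most 1/2+√(s/N) of these arcs.*

*(b) A learner with min{d!, (q+1)^d}+O(d²) bits can always find all identified arcs.*

*(c) Deciding whether an arc is identified, given a history that has an explanation, is coNP-complete, already for q=3.*

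The memory needed is therefore 2^{Θ(d log q)}. Without a degree bound, it lies between Ω((d−4)!) and O(d!).

**Other Assumptions.** The memory in Theorem 4.1 cannot be reduced, and the exclusion of reversals cannot be dropped.

**Proposition 4.4.** *Consider learners whose output contains all identified arcs with probability at least 2/3.*

*(a) Under Assumptions 1 with k=1, d=4n+1 and m=2n+1, such a learner needs Ω(m²) bits.*

*(b) Replace conditions 2 and 3, for both the true sequence and its explanations, by the promise of at most one insertion, deletion or reversal per transition. Then such a learner needs 2^{Ω(d)} bits, even if every skeleton is a disjoint union of paths with at most three edges.*

**Remark 4.5.** The memory lower bounds also hold for learners that receive data. Fix one faithful Gaussian distribution for each observational class. Every member of the class generates it through a linear model with suitable domain-specific weights and noise variances, so samples reveal nothing beyond the class. The bounds thus apply to any finite-precision implementation of Meta-D²AG, counting its parameters and its stored window as memory.

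## 5 Conclusion

When edges keep their directions, per-domain identifiability can be improved efficiently to everything that the sequence of classes determines, for up to three insertions and three deletions per domain. This includes the rates of change described in the benchmarks of [1]. At four changes, no shared state of polynomial size can give the same guarantee.

**Limitations.** We assume exact equivalence classes and make no finite-sample claim. Equal noise variances or invariant mechanisms may identify further arcs. The lower bounds use designed histories, and the exponential ones necessarily use exponentially many domains. They do not imply hardness under random edge changes.

## A Technical Appendix

The cycles of a solution of Φ lie in tournaments (A.3). Three edge changes can alter such a tournament only in a few ways (A.4). The resulting sequences of tournaments admit consistent linear orders (A.1–A.2), which replace the cycles (A.5). The lower bounds are proved in A.6–A.7.

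### A.1 Small Vertices in Tournaments

A tournament is *strong* if every nonempty proper vertex set has an *exit*, meaning an arc that leaves it. A *3-cycle* is a directed triangle.

Write Out(x) for the out-neighbors of x, and B(x) for the vertices other than x reachable from x in at most two steps. Call x **small** if |B(x)|≤3. A vertex u≠x **covers** x if u∉B(x). Equivalently, u→x and Out(x)⊆Out(u). We then call u→x a *covering arc*.

A **move** passes, in either direction, between strong tournaments Q and Q−x with at least three vertices each, where x is small in Q.

**Lemma A.1.** *Let Q be a strong tournament with at least three vertices.*

*(a) For every partition into two nonempty parts, some 3-cycle meets both parts.*

*(b) If x is small and Q−x is not strong, there is a small vertex y∈B(x) with Out(y)={x}.*

*(c) If |Q|≥4 and Q has a small vertex, some move removes a vertex from Q.*

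*Proof.* (a) Take a shortest directed cycle meeting both parts, and suppose it has at least four vertices. Choose a vertex v on it that has a cycle neighbor in the other part and is not the cycle's only vertex in its own part. The arc between the two neighbors of v either closes a 3-cycle through v or bypasses v. Both give a shorter cycle meeting both parts.

(b) The first strong component of Q−x contains an out-neighbor o of x. The last component lies in Out(o), hence in B(x)∖{o}. It has at most two vertices, so it is a single vertex y, and Out(y)={x}. Since y∈B(x)∖Out(x), we have |Out(x)|≤2. Thus y is small.

(c) Otherwise, three applications of (b) give distinct vertices y₁,y₂,y₃ of out-degree one, with y₃→y₂→y₁. The three arcs among them use all of their out-degree. This set has no exit, a contradiction. ∎

### A.2 Consistent Orders Along Moves

**Lemma A.2.** *Let Q₀,…,Q_L be strong tournaments with at least three vertices, linked by moves. Mark at most two arcs, each in a member with exactly three vertices. The members have linear orders that agree on the common vertices of consecutive members and satisfy the following.*

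- *(O1) Every covering arc points forward.*
- *(O2) Every marked arc points forward.*
- *(O3) Suppose Q, Q−y, Q−y−x are consecutive members, in either direction, and Out(y)={x} and Out(x)={o} in Q. Then o precedes y.*

*Proof.* By Lemma A.1(c), we may prepend moves so that Q₀ is a 3-cycle or has no small vertex. A vertex that leaves and returns is treated as new. We divide every member into a *core* and a *tail*, and place the core first. All of Q₀ is core, and no vertex changes status.

**Step 1: the core when Q₀ has no small vertex.** Here |Q₀|≥5. Put every later vertex in the tail. Adding vertices cannot shrink B(v), so core vertices never leave.

If a tail vertex u covered a core vertex v, then B(u) would have contained B_{Q₀}(v) when u joined. This is impossible because u was small. Order the core by decreasing out-degree in Q₀. Then (O1) holds for arcs entering core vertices.

**Step 2: the core when Q₀ is a 3-cycle.** We maintain a partition of the core into classes A₀,A₁,A₂, indexed modulo 3, such that:

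(i) the classes are nonempty and transitive, and every vertex of A_i points to all of A_{i+1};

(ii) every tail vertex has an in-neighbor in each class.

By (i) and (ii), if a joining vertex or a core vertex x points to all of A_{i+1}, then

B(x) ⊇ A_{i+1} ∪ A_{i+2} ∪ tail. (2)

Put a joining vertex x in A_i if it points to all of A_{i+1} and all of A_{i+2} points to it. If no class qualifies, put it in the tail.

To check (ii), suppose x points to all of A_{i+1} but does not qualify for A_i. Then it points into A_{i+2}, so B(x) contains every old vertex. The old tournament is therefore a 3-cycle. Its vertex in A_i must point to x, so x qualifies for A_{i+1}. Hence no new tail vertex points to a whole class.

To check (i), let x join A_i. By (2), B(x) has at most one vertex in A_i. Thus x creates no 3-cycle within A_i.

Now let x∈A_i leave. If the tail is empty, A_i stays nonempty, since two classes alone form a transitive tournament. Otherwise, (2) shows that the other two classes and the tail {w} are singletons and together equal B(x). By (ii), Out(w)⊆A_i. An arc x→w would put a vertex of A_i in B(x), so w→x. The in-neighbor of w in A_i therefore remains, and (i) and (ii) persist. The departure of a tail vertex also preserves them.

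A member with three vertices has one vertex in each class. Choose one cyclic rotation of A₀,A₁,A₂ in which both marked arcs point forward, and use it throughout. Order each class by its arcs. This gives (O2), which was vacuous in Step 1.

A vertex covering x∈A_i points to all of A_{i+1}, so it lies in A_i. Thus (O1) again holds for arcs entering core vertices.

**Step 3: a root for the tail.** A *period* is a maximal run of members with nonempty tail. Its first member has a single tail vertex w. We find a core vertex r with r→w that remains throughout the period and always has at least two out-neighbors in the core.

In the setting of Step 1, at most two vertices have out-degree one in Q₀, since three would have no exit. Also |Out(w)|≤2, because w is small and Out(w) has an exit. As |Q₀|≥5, a suitable r exists.

In the setting of Step 2, w points into some class, say A₁. Then |A₁|≥2 by (ii). Take an in-neighbor r∈A₀ of w. By (2), a class can change during the period only when the other two classes and the tail are singletons. So only A₁ can change. After such a change, the tail vertex still has an in-neighbor and an out-neighbor in A₁, so |A₁|≥2 persists.

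Initially r points to the whole tail. While it does, it has at least three out-neighbors, and no small vertex points to it. By induction, r points to the whole tail throughout the period, and to every vertex that joins or leaves within it.

**Step 4: ordering the tail.** Let h(v) be the directed distance from v to r. Consider a move between Q and Q−x within the period, and compute h in Q. By Step 3, ℓ=h(x)≥2. Choose x→p→p′ with h(p)=ℓ−1 and h(p′)=ℓ−2.

Every vertex with h>ℓ is an out-neighbor of p. Since x is small, there is at most one such vertex. If it exists, it has an out-neighbor in the strong tournament Q−x, necessarily at distance ℓ. Shortest paths from the other vertices avoid x. Hence the move changes no other vertex's distance.

Moreover, x lies on no 3-cycle within level ℓ, since that would put two further vertices in B(x). The tail vertices of each level therefore form a transitive tournament throughout the period.

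Order the tail by increasing h, and each level by its arcs. These orders agree between consecutive members. If u covers a tail vertex v, then either u is in the core, or h(u)≤h(v) and u→v. This completes (O1).

For (O3), the vertex y is not in the core. In Step 1, core vertices belong to every member. In Step 2, a core vertex y would make {x} a whole class, and this class would be empty in Q−y−x. Thus y is in the tail. The root has at least three out-neighbors, so it is neither x nor y. It follows that h(y)=h(o)+2, and o precedes y. ∎

### A.3 Cycles in a Solution of Φ

Fix a solution of Φ, and let M_t be its orientation of domain t. By (C1), any two arcs of M_t occur together in a member of C_t. In particular, M_t contains the directed edges of the essential graph and has exactly the v-structures of the class.

In A.3–A.5, a *component* is a strongly connected component with more than one vertex.

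**Lemma A.3.** *Every component of M_t is a tournament. Reorienting each component by an arbitrary linear order gives a member of C_t.*

*Proof.* Let Q be a component. Each of its arcs lies on a directed cycle, so its edges are undirected in the essential graph. Hence no member of C_t has a v-structure using an edge inside Q.

Suppose a,b∈Q are nonadjacent, and work in the skeleton induced on Q. Remove a and its neighbors, and let D₁ be the connected piece containing b. Let S be the neighborhood of D₁, and let D₂ be the connected piece of Q−S containing a. There is no edge between D₁ and D₂, and each vertex of S has a neighbor in both. Strong connectivity gives an arc of M_t from each D_i into S. Some H∈C_t contains both arcs.

Let s be the last vertex of S in a topological order of H. Each D_i contains a vertex x_i preceding s. A shortest path from x_i to s within D_i∪{s} is induced and has no v-structure. If its last edge pointed away from s, the whole path would point from s to x_i, which is impossible. So s has a parent in each D_i. This is a v-structure inside Q, a contradiction. Thus Q is a tournament.

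Next suppose v∉Q points to u∈Q, and let p→u be an arc in Q. This arc is in no v-structure, so v and p are adjacent. Since v∉Q, the direction is v→p. Repeating the argument shows that v points to all of Q.

Reorientation inside Q therefore creates no v-structure. It preserves all directed edges of the essential graph. After every component is ordered, the graph is acyclic, so it belongs to C_t. ∎

### A.4 How a Component Breaks

Let M and M′ be the orientations of the larger and the smaller of two consecutive domains. Call the edges absent from M′ *lost*. There are at most three. Clauses (C2) and (C3) give the following rules.

- **(R1)** No 3-cycle of M loses exactly one edge.
- **(R2)** If v₀→v₁→v₂→v₃ is an induced path of M′, then v₃→v₀ is not in M.
- **(R3)** No arc of a v-structure of M′ lies on a 3-cycle of M.

An arc in a component of M is *released* if it belongs to M′ but to no component of M′.

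**Lemma A.4.** *If a component Q of M loses an edge, one of the following holds.*

1. *|Q|=3, and at most one of its arcs survives.*
2. *|Q|=4, one vertex loses its three edges, and the other three form a transitive tournament.*
3. *There is a move from Q to Q−x, the latter is the only component of M′ inside Q, and every released arc is a covering arc of Q.*
4. *There are moves from Q to Q−y to Q−y−x, with Out(y)={x} and Out(x)={o} in Q. The last tournament is the only component of M′ inside Q, and every released arc except o→y is a covering arc of Q.*

*Proof.* By Lemma A.3, Q is not strongly connected in M′. By Lemma A.1(a), some 3-cycle in Q loses an edge, and by (R1) it loses at least two. Write it as x→a→b→x, with xa and xb lost. Let W=Q∖{x,a,b}. If W is empty, outcome 1 holds. Assume otherwise. Arrows below refer to M.

**Case A: no edge from x to W is lost.** At most one edge of Q−x is lost.

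First consider w∈W with w→x. We claim that w→a. Otherwise x→a→w→x is a 3-cycle, so aw is the third lost edge. If b→w, the path a→b→w→x violates (R2). If w→b, the v-structure a→b←w violates (R3). This proves the claim.

Next consider w∈W with x→w. Suppose w→b. Then x→w→b→x is a 3-cycle, so wb is the third lost edge. If w→a, the path x→w→a→b violates (R2). If a→w, the v-structure x→w←a violates (R3). Hence b→w.

If also w→a, the 3-cycle a→b→w→a would survive by (R1), and b→w←x would violate (R3). Hence a→w. At least one of aw and bw survives, so x→w belongs to a v-structure of M′. By (R3), w points to no in-neighbor of x.

Consequently, {w∈W : x→w} has no exit and must be empty. All of W points to x and a, so B(x)={a,b}. The set {x,a,b} needs an exit, so b→w₀ for some w₀∈W.

Any passage u→x→a can now be replaced by u→a or by b→w₀→a. Thus Q−x is strong. All of its 3-cycles survive by (R1), so it stays strongly connected in M′ by Lemma A.1(a). The released arcs go from W to x and are covering arcs. This is outcome 3.

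**Case B: the third lost edge is xz, with z∈W.** Put Z={a,b,z} and P=W∖{z}. If P is empty, then |Q|=4, and outcome 2 or 3 holds. Assume P is nonempty.

Let Y={w∈P : x→w}. For w∈Y, rule (R1) gives b→w, so x→w←b is a v-structure of M′. By (R3), w points to no in-neighbor of x or b. In particular a→w, and Out(w)⊆Y∪{z}.

If Y were nonempty, it would need an exit w→z. The arcs from x, a and b to w all belong to v-structures of M′. By (R3), z points to none of these three vertices. By (R1) and x→z, it points to no vertex of P∖Y either. Then Y∪{z} would have no exit. Hence Y is empty.

All of P therefore points to x. By (R1), no out-neighbor of x points into P. So B(x)⊆Z, and every vertex of P covers x. If Q−x is strong, outcome 3 holds.

Otherwise, Lemma A.1(b) gives a small y∈Z with Out(y)={x}. The first strong component R of Q−x contains an out-neighbor o of x. It also contains P, because P points to o. The vertex o has an out-neighbor o′ in R, and o′∈B(x). Hence Z={o,o′,y} and R=Q−y−x.

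The set {o,o′} needs an exit within R, so o′ points into P. It follows that o′∉Out(x), and Out(x)={o}. The tournament Q−y is strong, and x is small in it. The released arcs go from P to x and from R to y. Every vertex of R∖{o} points to x and therefore covers y. This is outcome 4. ∎

### A.5 Proof of Theorem 4.1

Fix a solution of the clauses for the first t domains. We construct an explanation whose final graph keeps every arc of M_t outside components and every covering arc inside them.

For consecutive domains, each component of the smaller lies in a component of the larger. By Lemma A.4, each component of the larger contains at most one component of the smaller. Linking components by containment thus partitions them into sequences over time, which we call *threads*.

In each thread, merge repeated tournaments and insert Q−y wherever outcome 4 occurs. The result is a sequence of moves. At an end of the thread other than domain 1 or t, outcome 1 or 2 occurs. We treat that end as follows.

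- In outcome 1, mark the surviving arc, if there is one.
- In outcome 2, let x be the vertex losing its edges, and let u→v→w be the transitive order of the rest. Strong connectivity gives x→u and w→x. If x→v, extend the thread by the 3-cycle Q−u and mark v→w; here u covers v in Q. If v→x, extend it by Q−w and mark u→v; here v covers w in Q.

Each thread has at most two marked arcs. Apply Lemma A.2, reorient every component by its order, and leave all other arcs unchanged. By Lemma A.3, each resulting graph belongs to its class.

Consider an edge common to two consecutive domains. If it is outside components in both, it keeps its direction. If it is inside a component in both, the two orders agree. Otherwise it is released, and (O1)–(O3) show that it keeps its original direction in the larger domain as well. In outcome 2, this uses the order u,v,w forced by the covering arc and the marked arc. We have constructed an explanation with the promised property.

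An acyclic solution of Φ_t extends to a solution over all t domains. The construction leaves its final graph unchanged, so it belongs to S_t. The converse was shown in Section 3.2.

A member of S_t containing u→v satisfies (1). Conversely, take a solution of (1) and extend it to all domains. If u→v lies in a component, the last clauses of (1) say that u covers v. The constructed explanation therefore keeps u→v in either case. So (1) is unsatisfiable exactly when v→u is identified.

Each update has polynomially many clauses, computable in polynomial time by Section 2. There are O(m²) possible clauses of length at most two on the current edges, and one bit for each suffices. ∎

### A.6 Proof of Theorem 4.2

A *register* is an isolated edge. A short sequence of domains *imposes* a condition if an initial orientation can be continued through it exactly when the condition holds. Unless stated otherwise, each displayed class is the observational class without v-structures on the given skeleton.

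**Fixing a register.** Given a register xy and an isolated vertex z, insert zy and display the v-structure x→y←z. Then delete zy. This imposes x→y.

**Testing a parent set.** Let xy be a register. Let v belong to a different connected component that is a clique C, and let S⊆C∖{v}. For each s∈S in turn, insert sx and sy together. Then insert xv, and undo all insertions in reverse order. We claim that this imposes

(y→x) ⇒ pa(v)=S, (3)

where pa(v) is the parent set of v in C.

Suppose y→x in the largest graph. Since y and v are nonadjacent, x→v. Every parent of v in C must then be adjacent to x, so pa(v)⊆S. If some s∈S were a child of v, the path y→x→v→s would force y→s. This would create the v-structure y→s←v. Hence pa(v)=S.

Conversely, suppose (3) holds. Direct all edges from S to the register. If pa(v)=S, use x→v, placing the register between S and v in a topological order. Otherwise x→y, and we use v→x, placing the register after C. All intermediate graphs are acyclic and have no v-structure. This proves the claim.

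Taking C to be another register and S=∅ imposes any clause on two registers, with one edge change per domain.

**Imposing a disjunction.** Let τ₁,…,τ_ℓ be statements of the form pa(v)=S about K. Use four isolated vertices a,b,c,e outside K. Insert ab and fix a→b. Call this register the *flag*, and call it *raised* if b→a. For each τ_i, do the following.

1. Insert ce and impose (e→c) ⇒ τ_i.
2. Insert the other four edges on {a,b,c,e} at once.
3. Delete four edges at once, leaving the registers bc and ea.
4. Impose (e→a) ⇒ (b→c), and delete bc.
5. Exchange the names b and e. The remaining register is the new flag.

Finally, fix the flag to be raised and delete it.

If a round ends with a raised flag, its clique contains e→a and b→c. It cannot also contain both a→b and c→e. So the old flag was raised or τ_i holds.

Conversely, choose e→c exactly when τ_i holds, and always choose b→c. Choose e→a exactly when the old flag is raised or τ_i holds. The cycle a,b,c,e is then acyclically oriented, so its orientation extends to the clique. The whole sequence therefore imposes τ₁∨…∨τ_ℓ.

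**Completing the construction.** Start with K and isolated vertices, so that S₁ consists of all acyclic orientations of K. The edges of K are never deleted. For each orientation σ∉F, impose the disjunction of all statements pa(v)=S that are false in σ. This excludes σ and nothing else. Thus S_T=F, and any explanation can serve as the true sequence.

Each transition changes at most four edges. In graphs without v-structures, a vertex and its parents form a clique, and our cliques have at most q+1 vertices. The fixing step creates a vertex of in-degree two. All in-degrees are therefore at most q. ∎

### A.7 Proofs of Theorem 4.3 and Proposition 4.4

Let z be uniform in {0,1}^n, and let a state of s bits be computed from z, possibly at random. For an independent uniform index j, every guess of z_j from the state and j succeeds with probability at most

1/2 + √(s/(2n)). (4)

Indeed, independence gives Σ_j I(z_j; state)≤s ln 2, in nats. By the inequalities of Fano and Pinsker, success probability 1/2+δ_j requires I(z_j; state)≥2δ_j². Cauchy–Schwarz gives (4).

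**Theorem 4.3(a).** Let K consist of ⌊(d−4)/q⌋ cliques of size q. It has N acyclic orientations. Pair each with its reversal, and let N/2 independent bits select one orientation from each pair.

The first part of the history excludes all unselected orientations, as in A.6. Repeat its last domain if necessary, so that its length is independent of the bits. The second part chooses a uniform pair j and excludes all orientations outside it. This part depends only on j.

Exactly one orientation remains, so all its arcs are identified. The direction of any fixed edge determines the jth bit. By (4), the learner recovers that arc with probability at most 1/2+√(s/N). Average over the edges.

**Theorem 4.3(b).** Store the essential graph and one bit for each member of C_t, indicating membership in S_t. The next set consists of the members of C_{t+1} that agree on common edges with some member of S_t.

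A class has at most d! members. Moreover, an acyclic orientation of a known skeleton is determined by its in-degrees, by repeatedly removing a source. Hence at most (q+1)^d orientations have in-degree at most q. This includes the whole class, because Markov equivalent DAGs have the same multiset of in-degrees. Indeed, the numbers of free parameters of the two models with r states per variable, Σ_v (r−1)r^{|pa(v)|}, agree for every r.

**Theorem 4.3(c).** An explanation with the opposite arc certifies that an arc is not identified, so the problem is in coNP.

Given a 3-CNF formula ψ, let K be a matching with one register for each variable and one extra register z. Every literal is a statement pa(v)=∅. For each clause c of ψ, impose ¬z∨c. The history has polynomial length and in-degree at most three, and it has an explanation with z false. The arc representing ¬z is identified exactly when ψ is unsatisfiable. ∎

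**Proposition 4.4(a).** Use registers x₁,…,x_n,y₁,…,y_n and one spare vertex. Given n² independent bits, impose either x_i⇒y_j or x_i⇒¬y_j according to bit (i,j). Then fix x_i to be true for a uniform i.

This history has an explanation with all other x-registers false, and it identifies y₁,…,y_n as the ith row of bits. Each transition changes one edge, and at most 2n+1 edges are present. By (4), success probability 2/3 requires s≥n²/18.

**Proposition 4.4(b).** Use registers x_i,x′_i,y_i for i≤n and one spare vertex, so d=6n+1. A transition that changes the skeleton cannot reverse an edge. Fixing a register and imposing a clause on two registers therefore work as before. Begin by imposing x_i=x′_i for all i.

To impose a clause λ₁∨…∨λ_n on the x-registers, first delete and reinsert each y_i, and impose y_i⇒λ_i. Then do the following n−1 times: repeat the current class once, and impose all equalities x_i=x′_i again. Finally, fix every y_i to be true.

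Each repetition permits one reversal. The equalities rule out reversing an x-register or its copy, so at most n−1 of the y-registers can change. The sequence can be completed exactly when some λ_i is true.

We can thus exclude any chosen assignment to the x-registers, using only disjoint paths with at most three edges. Pair each assignment with its complement and repeat the proof of Theorem 4.3(a). Inequality (4) gives s≥2^n/36. ∎
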